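\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}^{(n)}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\hnorm}[1]{\| #1 \|_{\HH^1}}
\newcommand{\dnorm}[1]{\| #1 \|_{D}}
\newcommand{\assume}[2]{\par\medskip\noindent
  \fbox{\parbox{0.97\textwidth}{\textbf{(#1)}\quad #2}}\par\medskip}

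\begin{document}

\begin{center}
{\bf\LARGE A short proof of the bounded approximation factor\\[3pt]
for continuous-time policy evaluation}

\vspace*{.2in}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Mou and Zhu proved that the projected high-order Bellman equation of an
elliptic diffusion recovers the value function in a Sobolev norm, with an
approximation factor that stays bounded as the stepsize tends to zero. We give
a short proof of their theorem. It rests on one energy inequality for a time
average of the semigroup, and it needs no pointwise gradient estimate, no
Gr\"onwall argument, and no analysis of the unprojected fixed point. It also
asks for two fewer derivatives of the data, removes one of the two
discretization terms, and bounds the $\LL^2$ error with no condition linking the
stepsize to the features.
\end{abstract}

\section{Introduction}

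Temporal difference (TD) methods compute a value function by projecting a
Bellman equation onto a linear space of features. Their classical error bounds
grow with the effective horizon. This is a real obstacle for systems that run in
continuous time, because sampling more often makes the horizon longer.

To be specific, let $\X$ be $\mathbb{R}^d$ or the flat torus $\mathbb{T}^d$.
Given a reward $r$ and a discount rate $\beta > 0$, consider the diffusion and
the value function
\begin{align}
  dX_s = b(X_s)\, ds + \Lambda(X_s)^{1/2}\, dB_s, \qquad
  f^*(x) := \int_0^\infty e^{-\beta s}\, \mathbb{E}[r(X_s) \mid X_0 = x]\, ds.
  \label{eq:sde}
\end{align}
If the process is observed every $\eta$ units of time, the general
theory~\cite{TVR97} gives an approximation factor of order $\eta^{-1/2}$. Mou
and Zhu~\cite{MZ24} introduced a Bellman equation of order $n$ for this problem.
Their main theorem (Theorem~2 there) states that, under ellipticity, the
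solution $\bar f$ of its projection onto a subspace $\K$ satisfies
\begin{align}
  \hnorm{\bar f - f^*} \le c_1 \inf_{g \in \K} \hnorm{g - f^*}
  + c_2 \big\{ \bar C_n \eta^n + \bar C_{n+1} \eta^{n+1} \big\},
  \label{eq:mz}
\end{align}
with $c_1, c_2$ independent of $\eta$ and $\K$. They apply C\'ea's argument in a
time-averaged Sobolev norm, and support it with a Gr\"onwall estimate run
backwards in time, the pointwise gradient bounds of Wang~\cite{Wan05} and
Picard~\cite{Pic02}, and a separate gradient analysis of the unprojected fixed
point. One is led to ask:
\begin{quote}
  Are the coercivity and boundedness of the generator already enough to control
  the approximation factor?
\end{quote}
We show that they are. The proof has three ingredients.
\begin{itemize}
  \item We insert $f^*$ itself into the scheme. The discretization error becomes
  a residual that is only needed in $\LL^2$, so it is never differentiated in
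  space. This replaces the unprojected fixed point and Picard's bound.
  \item The discretized generator applied to $u$ is the true generator applied
  to a time average $w$ of $u$, and the energy of $w$ is at most the discrete
  energy of $u$. This replaces the averaged norm and Wang's bound.
  \item The energy of $u - w$ is bounded by one use of the Cauchy--Schwarz
  inequality. This replaces the Gr\"onwall estimate.
\end{itemize}

After fixing notation and reviewing earlier work, we define the scheme in
Section~\ref{sec:setup} and state the results in Section~\ref{sec:results}.
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion}
comments on their scope.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm.
The process~\eqref{eq:sde} is assumed to have a positive stationary density
$\xi$, and $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ refer to $\LL^2(\xi)$. The space
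$\HH^k$ consists of the functions whose weak derivatives of order at most $k$
lie in $\LL^2(\xi)$, and $\hnorm{u}^2 := \norm{u}^2 + \norm{\nabla u}^2$. The
space $C_b^k$ consists of the functions whose derivatives of order at most $k$
are bounded and continuous. Theorem and section numbers in~\cite{MZ24} refer to
the arXiv version of July 2024.

\subsection{Related work}

The tools below are classical, and our contribution is the route
to~\eqref{eq:mz}. We record where each idea comes from.

\paragraph{Continuous-time policy evaluation:} The scheme, the assumptions and
the theorem are due to Mou and Zhu~\cite{MZ24}, and theirs is the only earlier
proof that we know. We keep their interpolation estimate, their two bounds for
the generator, and a weak form of the energy inequality in their Section~6.4.1.
All of these are proved again here. Mou~\cite{Mou25} develops statistical
guarantees in the same setting, and in~\cite{Mou26} obtains related positivity
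and boundedness properties for controlled diffusions, with a discretization
error of order $\eta^{1/2}$. Zhu~\cite{Zhu24} gives Galerkin error bounds for a
different, PDE-based Bellman equation.

\paragraph{Dirichlet norms in TD learning:} We measure errors in a discounted
Dirichlet norm of the sampled chain. Ollivier~\cite{Oll18} showed that TD is a
gradient descent for this norm when the chain is reversible. Liu and
Olshevsky~\cite{LO21} used it to study the convergence of TD without
reversibility.

\paragraph{Galerkin methods and coercive forms:} Our error estimate follows
C\'ea~\cite{Cea64}, with the residual handled as in Strang~\cite{Str72}. The
sector bound~\eqref{eq:sector} is of a type familiar from the theory of
non-symmetric Dirichlet forms. Its proof is modelled on the resolvent argument
in Ma and R\"ockner~\cite[Lemma~I.2.11]{MR92}, with a time average in place of
the resolvent. Semigroup versions of such estimates go back at least
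to~\cite{AFRS95}. None of these results is invoked in the proofs.

\section{Problem setup}\label{sec:setup}

Let $\cP_s u(x) := \mathbb{E}[u(X_s) \mid X_0 = x]$ be the semigroup of the
diffusion, and $\cA u := b^\top \nabla u + \frac12 \mathrm{Tr}(\Lambda \nabla^2 u)$
its generator. Fix an integer $n \ge 2$ and a stepsize $\eta > 0$, and set
\begin{align*}
  t := (n-1)\eta, \qquad \cQ_s := e^{-\beta s} \cP_s, \qquad
  \cG := \beta I - \cA, \qquad \cG_t := \frac{I - \cQ_t}{t}.
\end{align*}
Let $W_i(s) := \prod_{j \ne i} \frac{s - j\eta}{i\eta - j\eta}$ be the Lagrange
polynomials for the nodes $0, \eta, \ldots, (n-1)\eta$. The Bellman operator of
order $n$ is
\begin{align}
  \cT f := \int_0^t e^{-\beta s} \sum_{i=0}^{n-1} W_i(s)\, \cP_{i\eta} r \, ds
  + \cQ_t f. \label{eq:bellman}
\end{align}
Given a subspace $\K \subset \HH^1$ spanned by $m$ functions, the projected
fixed point is the function $\bar f \in \K$ with
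\begin{align}
  \ip{\bar f - \cT \bar f}{h} = 0 \quad \text{for all } h \in \K.
  \label{eq:projected}
\end{align}

Besides Dynkin's formula and the Lagrange remainder, we quote one textbook
result, the backward Kolmogorov equation (see~\cite[Chapter~9]{DPZ14}
or~\cite{GS72}). On the torus it is applied to periodic functions.

\begin{proposition}\label{prop:kolmogorov}
Suppose that $u$ and the entries of $b$ and $\Lambda^{1/2}$ are in $C_b^2$, and
let $u_s := \cQ_s u$. Then $u_s$, $\nabla u_s$ and $\nabla^2 u_s$ are continuous
and bounded on $[0,T] \times \X$ for each $T < \infty$, and
\begin{align}
  \partial_s u_s = -\cG u_s = -\cQ_s \cG u. \label{eq:kolmogorov}
\end{align}
\end{proposition}

\noindent The regularity in this statement serves only to justify differentiation
and integration by parts. No constant from it enters our estimates.

\section{Approximation guarantees under ellipticity}\label{sec:results}

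We use the assumptions of~\cite{MZ24} and keep their names. The first three
concern the diffusion and the reward, and the last concerns the features.

\assume{Lip$(n)$}{The reward $r$ is in $C_b^{2n}$, and the entries of $b$ and
$\Lambda$ are in $C_b^{2n-2}$. The positive constants $L_i^b$ and $L_i^\Lambda$
bound these entries and their partial derivatives of order at most $i$.}
\assume{UE}{On all of $\X$, we have $\lmin I \preceq \Lambda \preceq \lmax I$,
where $\lmin > 0$.}
\assume{SL}{On all of $\X$, we have $|\nabla \log \xi| \le L_\xi$.}
\assume{Reg}{For some $c_0 > 0$ and $\omega \ge 0$, each $h \in \K$ satisfies
$\norm{\nabla h} \le c_0 m^{\omega} \norm{h}$ and
$\norm{\nabla^2 h} \le c_0 m^{2\omega} \norm{h}$.}

\noindent The matrix square root is smooth on positive definite matrices, so
(Lip$(n)$) and (UE) make Proposition~\ref{prop:kolmogorov} applicable. We put
$\bar C_n := \norm{\cA^n r}_\infty$, which is finite under (Lip$(n)$). The
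conditions on the stepsize are
\begin{subequations}\label{eq:step}
\begin{align}
  t &\le \tau := \frac{\lmin}{(2 L_0^b + \lmax L_\xi + d L_1^\Lambda)^2},
  \label{eq:step-a}\\
  t &\le \frac{m^{-4\omega}}{c_0^2 d^2 (L_0^b + L_0^\Lambda)^2}.
  \label{eq:step-b}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:main}
Assume {\upshape (Lip$(n)$), (UE), (SL), (Reg)} and~\eqref{eq:step}. Then
Eq~\eqref{eq:projected} has a unique solution, and
\begin{align}
  \hnorm{\bar f - f^*} \le c_1 \inf_{g \in \K} \hnorm{g - f^*}
  + c_2\, \bar C_n \eta^n, \label{eq:main}
\end{align}
where $c_1, c_2$ depend only on
$(\lmin, \lmax, L_0^b, L_1^\Lambda, L_\xi, d, \beta)$. If {\upshape (Reg)}
and~\eqref{eq:step-b} are dropped, the same conclusions hold with
$\norm{\bar f - f^*}$ on the left-hand side.
\end{theorem}
\noindent The proof occupies Section~\ref{sec:proof-main}, and the constants are
written out in Eq~\eqref{eq:constants}.

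Let us check that this contains Theorem~2 of~\cite{MZ24}. That theorem assumes
(Lip$(n+1)$), which implies (Lip$(n)$). It uses (SL) through the constant
$L_\xi$, which enters both its stepsize condition and its conclusion. Its
stepsize condition implies~\eqref{eq:step}: it has $n\eta$ in place of $t$, an
extra factor $96e$ in the denominator of~\eqref{eq:step-b}, and a third
constraint. Its constant $\bar C_n$ is a uniform bound on
$|\partial_s^n \cP_s r|$ over $s \ge 0$, and is therefore at least
$\norm{\cA^n r}_\infty$. Hence~\eqref{eq:main} implies~\eqref{eq:mz}, with
constants that depend on a subset of the parameters allowed there.

The argument also covers the non-stationary setting
of~\cite[Section~4.5]{MZ24}. For an initial law $\pi_0$, let
$\mu := \beta \int_0^\infty e^{-\beta s} \pi_0 \cP_s \, ds$ be the discounted
occupancy measure.

\begin{corollary}\label{cor:occupancy}
Theorem~\ref{thm:main} remains true if $\xi$ is replaced by $\mu$ in the norms,
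the projection and the assumptions. No stationary distribution is then required.
\end{corollary}
\noindent Section~\ref{sec:proof-cor} lists the changes needed in the proof.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We work with the discrete energy $\dnorm{u}^2 := \ip{\cG_t u}{u}$. Jensen's
inequality and stationarity give $\norm{\cP_s u} \le \norm{u}$. Since
$1 - e^{-x} \ge x/(1+x)$ for $x \ge 0$, and $t \le \tau$, it follows that
\begin{align}
  \norm{\cQ_s u} \le e^{-\beta s} \norm{u}
  \qquad \text{and} \qquad
  \dnorm{u}^2 \ge \frac{1 - e^{-\beta t}}{t} \norm{u}^2
  \ge \frac{\norm{u}^2}{\theta},
  \quad \text{where } \theta := \tau + \frac1\beta. \label{eq:ltwo}
\end{align}
In particular the square linear system~\eqref{eq:projected} is non-singular.
Define
\begin{align*}
  \Gamma := \beta + \lmax (1 + L_\xi) + \sqrt{d}\, L_0^b + d^{3/2} L_1^\Lambda,
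  \qquad \alpha := \min\{\beta, \lmin/2\}, \qquad
  \kappa := \Gamma / \sqrt{\alpha}.
\end{align*}
We need one lemma for the stability of the scheme and one for its consistency.

\begin{lemma}\label{lem:energy}
For every $t > 0$,
\begin{subequations}
\begin{align}
  |\ip{\cG_t u}{v}| &\le \kappa \dnorm{u} \hnorm{v}
  && \text{for all } u, v \in \HH^1, \label{eq:sector}\\
  \tfrac14 \lmin \norm{\nabla u}^2 &\le \dnorm{u}^2 + t \norm{\cG u}^2
  && \text{for all } u \in \HH^2. \label{eq:gradient}
\end{align}
\end{subequations}
\end{lemma}

\begin{lemma}\label{lem:residual}
The residual $\delta := (\cT f^* - f^*)/t$ satisfies
$\norm{\delta}_\infty \le \bar C_n \eta^n$.
\end{lemma}

\noindent These are proved in Sections~\ref{sec:proof-energy}
and~\ref{sec:proof-residual}. We first deduce the theorem from them.

We may assume that $f^* \in \HH^1$, as otherwise the right-hand side
of~\eqref{eq:main} is infinite.\footnote{In fact this always holds. The functions
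$f_T := \int_0^T \cQ_s r \, ds$ tend uniformly to $f^*$ and satisfy
$\cG f_T = r - \cQ_T r$. By Eq~\eqref{eq:coercive} below,
$\alpha \hnorm{f_T - f_S} \le \norm{\cQ_T r - \cQ_S r} \to 0$ as
$S, T \to \infty$.} Fix $g \in \K$, and write $h := \bar f - g \in \K$ and
$u := f^* - g$, so that $\bar f - f^* = h - u$. By~\eqref{eq:bellman} we have
$\bar f - \cT \bar f = t \{ \cG_t (\bar f - f^*) - \delta \}$, so
Eq~\eqref{eq:projected} gives
\begin{align*}
  \dnorm{h}^2 = \ip{\cG_t u}{h} + \ip{\delta}{h}
  \le 2 \dnorm{u} \dnorm{h} - \ip{\cG_t h}{u} + \norm{\delta} \norm{h}.
\end{align*}
Here we used the Cauchy--Schwarz inequality for the positive definite symmetric
form $\ip{\cG_t u}{h} + \ip{\cG_t h}{u}$. Applying~\eqref{eq:sector} to the pairs
$(u,u)$ and $(h,u)$ shows that $\dnorm{u} \le \kappa \hnorm{u}$ and
$|\ip{\cG_t h}{u}| \le \kappa \dnorm{h} \hnorm{u}$. The last term is bounded by
Lemma~\ref{lem:residual} and~\eqref{eq:ltwo}. Cancelling a factor $\dnorm{h}$, we
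obtain
\begin{align}
  \dnorm{h} \le 3 \kappa \hnorm{u} + \sqrt{\theta}\, \bar C_n \eta^n.
  \label{eq:cea}
\end{align}

It remains to pass from $\dnorm{h}$ to $\hnorm{h}$. This is the only step that
uses (Reg) and~\eqref{eq:step-b}. They give
\begin{align*}
  \norm{\cA h} \le d L_0^b \norm{\nabla h} + d L_0^\Lambda \norm{\nabla^2 h}
  \le c_0 d (L_0^b + L_0^\Lambda) m^{2\omega} \norm{h} \le t^{-1/2} \norm{h},
\end{align*}
and hence $t \norm{\cG h}^2 \le 2 (1 + \beta^2 \tau) \norm{h}^2$.
By~\eqref{eq:gradient} and~\eqref{eq:ltwo},
\begin{align}
  \hnorm{h} \le M \dnorm{h}, \qquad \text{where }
  M^2 := \theta + \frac{4}{\lmin} \big\{ 1 + 2 \theta (1 + \beta^2 \tau) \big\}.
  \label{eq:inverse}
\end{align}
Now combine $\hnorm{\bar f - f^*} \le \hnorm{u} + \hnorm{h}$
with~\eqref{eq:cea} and~\eqref{eq:inverse}, and take the infimum over $g$. This
proves~\eqref{eq:main} with
\begin{align}
  c_1 = 1 + 3 \kappa M, \qquad c_2 = M \sqrt{\theta}. \label{eq:constants}
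\end{align}
For the last claim of the theorem, replace~\eqref{eq:inverse} by
$\norm{h} \le \sqrt{\theta} \dnorm{h} \le M \dnorm{h}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:energy}}\label{sec:proof-energy}

Since $\xi$ is positive and continuous, cutting off and mollifying shows that
$C_c^\infty$ is dense in $\HH^1$ and in $\HH^2$. The operators
$\cG_t : \LL^2 \to \LL^2$ and $\cG : \HH^2 \to \LL^2$ are bounded. It therefore
suffices to treat $u, v \in C_b^2$. For such functions the generator satisfies
\begin{subequations}\label{eq:generator}
\begin{align}
  \cE(u) := \ip{\cG u}{u}
  &= \beta \norm{u}^2 + \tfrac12 \norm{\Lambda^{1/2} \nabla u}^2
  \ge \alpha \hnorm{u}^2, \label{eq:coercive}\\
  |\ip{\cG u}{v}| &\le \Gamma \hnorm{u} \hnorm{v}, \label{eq:bounded}
\end{align}
\end{subequations}
as we verify below.

Let $u_s := \cQ_s u$, and consider the time average
$w := \frac1t \int_0^t u_s \, ds \in C_b^2$. By~\eqref{eq:kolmogorov}, we have
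$\cG w = \cG_t u$ and $\frac{d}{ds} \norm{u_s}^2 = -2 \cE(u_s)$. The form $\cE$ is
convex by~\eqref{eq:coercive}, so
\begin{align}
  \cE(w) \le \frac1t \int_0^t \cE(u_s)\, ds
  = \frac{\norm{u}^2 - \norm{u_t}^2}{2t}
  \le \frac{\norm{u}^2 - \ip{u_t}{u}}{t} = \dnorm{u}^2, \label{eq:key}
\end{align}
where the second inequality is $\norm{u - u_t}^2 \ge 0$. Both claims come
from~\eqref{eq:key}. For the first,
\begin{align*}
  |\ip{\cG_t u}{v}| = |\ip{\cG w}{v}| \le \Gamma \hnorm{w} \hnorm{v}
  \le \kappa\, \cE(w)^{1/2} \hnorm{v} \le \kappa \dnorm{u} \hnorm{v}.
\end{align*}
For the second, Eqs~\eqref{eq:kolmogorov} and~\eqref{eq:ltwo} give
$\norm{\partial_s u_s} = \norm{\cG u_s} \le \norm{\cG u}$, and so
$\norm{u - u_s} \le s \norm{\cG u}$. Averaging over $s$ yields
$\norm{\cG w} \le \norm{\cG u}$ and $\norm{u - w} \le \frac t2 \norm{\cG u}$. Thus
$\cE(u - w) \le \norm{\cG (u - w)} \norm{u - w} \le t \norm{\cG u}^2$, and
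\begin{align*}
  \tfrac12 \lmin \norm{\nabla u}^2 \le \cE(u) \le 2 \cE(w) + 2 \cE(u - w)
  \le 2 \dnorm{u}^2 + 2 t \norm{\cG u}^2.
\end{align*}

\paragraph{Proof of Eqs~\eqref{eq:generator}:} By stationarity and Dynkin's
formula, $\int \cA(u^2) \, d\xi = 0$. Since
$\cA(u^2) = 2 u \cA u + |\Lambda^{1/2} \nabla u|^2$, this
gives~\eqref{eq:coercive}. Next, $|\nabla \xi| \le L_\xi \xi$ by (SL), so the
vector field $\xi v \Lambda \nabla u$ and its first derivatives are Lebesgue
integrable. Its divergence therefore integrates to zero, which gives
\begin{align*}
  \ip{\cG u}{v} = \beta \ip{u}{v} + \tfrac12 \ip{\Lambda \nabla u}{\nabla v}
  + \ip{\gamma^\top \nabla u}{v}, \qquad
  \gamma := \tfrac12 (\nabla \cdot \Lambda + \Lambda \nabla \log \xi) - b.
\end{align*}
As $|\gamma| \le d^{3/2} L_1^\Lambda + \lmax L_\xi + \sqrt{d}\, L_0^b$, the
Cauchy--Schwarz inequality proves~\eqref{eq:bounded}. \qed

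\subsubsection{Proof of Lemma~\ref{lem:residual}}\label{sec:proof-residual}

The semigroup property gives
$f^* = \int_0^t e^{-\beta s} \cP_s r \, ds + \cQ_t f^*$. Fix $x \in \X$ and put
$\phi(s) := \cP_s r(x)$. Then
\begin{align*}
  \delta(x) = \frac1t \int_0^t e^{-\beta s}
  \Big\{ \sum_{i=0}^{n-1} W_i(s) \phi(i\eta) - \phi(s) \Big\}\, ds.
\end{align*}
Under (Lip$(n)$), the operator $\cA$ maps $C_b^{k+2}$ into $C_b^k$ for
$0 \le k \le 2n - 2$. We may thus apply Dynkin's formula $n$ times, obtaining
$\phi^{(n)}(s) = \cP_s \cA^n r(x)$ and $|\phi^{(n)}| \le \bar C_n$. By the
Lagrange remainder formula, the term in braces has absolute value at most
\begin{align*}
  \frac{\bar C_n}{n!} \prod_{i=0}^{n-1} |s - i\eta| \le \bar C_n \eta^n,
\end{align*}
because the $k$-th nearest node to a point $s \in [0,t]$ lies within $k\eta$ of
it. \qed

\subsection{Proof of Corollary~\ref{cor:occupancy}}\label{sec:proof-cor}

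Stationarity was used only in~\eqref{eq:ltwo} and~\eqref{eq:coercive}. Take all
norms with respect to $\mu$. The definition of $\mu$ gives
$\int \cP_s(u^2) \, d\mu \le e^{\beta s} \norm{u}^2$, so
$\norm{\cQ_s u} \le e^{-\beta s/2} \norm{u}$, and~\eqref{eq:ltwo} holds with
$\beta/2$ in place of $\beta$. For $u \in C_b^2$, integrating
Eq~\eqref{eq:kolmogorov} for $u^2$ over $s \ge 0$ and against $\pi_0$ gives
$\int \cG(u^2) \, d\mu = \beta \int u^2 \, d\pi_0$. The identity
in~\eqref{eq:coercive} then becomes
\begin{align*}
  \cE(u) = \frac\beta2 \norm{u}^2 + \frac\beta2 \int u^2 \, d\pi_0
  + \frac12 \norm{\Lambda^{1/2} \nabla u}^2.
\end{align*}
The proof of Theorem~\ref{thm:main} now applies with $\theta = \tau + 2/\beta$
and $\alpha = \min\{\beta, \lmin\}/2$. \qed

\section{Discussion and future work}\label{sec:discussion}

The approximation factor stays bounded because $\cG_t$ inherits a sector bound
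from $\cG$, uniformly in $t$. Regularity of the features is needed only to
recover a gradient from the discrete energy. We end with two comments.

\begin{itemize}
  \item Other conditions on the features can be inserted
  into~\eqref{eq:gradient}. For example, the version of (Reg) in~\cite{Mou25}
  includes $\norm{\nabla^2 h} \le c_0 m^\omega \norm{\nabla h}$. Suppose that this
  holds, that $t \le \tau$, and that
  $16 t d^2 (L_0^b + c_0 L_0^\Lambda m^\omega)^2 \le \lmin$. Then
  $t \norm{\cG h}^2 \le 2 \beta^2 \tau \norm{h}^2 + \frac18 \lmin \norm{\nabla h}^2$,
  and the last term is absorbed by the left-hand side of~\eqref{eq:gradient}. So
  Theorem~\ref{thm:main} holds with $\sqrt2 M$ in place of $M$, for stepsizes of
  order $m^{-2\omega}$ rather than $m^{-4\omega}$.
  \item Mou and Zhu conjecture that hypo-ellipticity can replace (UE). Our
  argument does not settle this. When $\Lambda$ degenerates, the energy $\cE$
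  need not control the term $\gamma^\top \nabla u$, and a substitute
  for~\eqref{eq:sector} would be required.
\end{itemize}

\begin{thebibliography}{AFRS95}

\bibitem[AFRS95]{AFRS95}
S.~Albeverio, R.-Z. Fan, M.~R\"ockner, and W.~Stannat.
A remark on coercive forms and associated semigroups.
In \emph{Partial Differential Operators and Mathematical Physics}, Operator
Theory: Advances and Applications 78. Birkh\"auser, 1995.

\bibitem[C\'ea64]{Cea64}
J.~C\'ea. Approximation variationnelle des probl\`emes aux limites.
\emph{Annales de l'Institut Fourier}, 14(2):345--444, 1964.

\bibitem[DPZ14]{DPZ14}
G.~Da~Prato and J.~Zabczyk. \emph{Stochastic Equations in Infinite Dimensions}.
Cambridge University Press, second edition, 2014.

\bibitem[GS72]{GS72}
I.~I. Gihman and A.~V. Skorohod. \emph{Stochastic Differential Equations}.
Springer, 1972.

\bibitem[LO21]{LO21}
R.~Liu and A.~Olshevsky. Temporal difference learning as gradient splitting.
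In \emph{International Conference on Machine Learning}, 2021. arXiv:2010.14657.

\bibitem[Mou25]{Mou25}
W.~Mou. Statistical guarantees for continuous-time policy evaluation: blessing
of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.

\bibitem[Mou26]{Mou26}
W.~Mou. Continuous-time reinforcement learning: ellipticity enables model-free
value function approximation. arXiv:2602.06930, 2026.

\bibitem[MR92]{MR92}
Z.-M. Ma and M.~R\"ockner. \emph{Introduction to the Theory of (Non-Symmetric)
Dirichlet Forms}. Springer, 1992.

\bibitem[MZ24]{MZ24}
W.~Mou and Y.~Zhu. On Bellman equations for continuous-time policy evaluation I:
discretization and approximation. arXiv:2407.05966, 2024.

\bibitem[Oll18]{Oll18}
Y.~Ollivier. Approximate temporal difference learning is a gradient descent for
reversible policies. arXiv:1805.00869, 2018.

\bibitem[Pic02]{Pic02}
J.~Picard. Gradient estimates for some diffusion semigroups.
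\emph{Probability Theory and Related Fields}, 122:593--612, 2002.

\bibitem[Str72]{Str72}
G.~Strang. Variational crimes in the finite element method.
In \emph{The Mathematical Foundations of the Finite Element Method with
Applications to Partial Differential Equations}, pages 689--710. Academic Press,
1972.

\bibitem[TVR97]{TVR97}
J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with
function approximation. \emph{IEEE Transactions on Automatic Control},
42(5):674--690, 1997.

\bibitem[Wan05]{Wan05}
F.-Y. Wang. A character of the gradient estimate for diffusion semigroups.
\emph{Proceedings of the American Mathematical Society}, 133(3):827--834, 2005.

\bibitem[Zhu24]{Zhu24}
Y.~Zhu. PhiBE: a PDE-based Bellman equation for continuous time policy
evaluation. arXiv:2405.12535, 2024.

\end{thebibliography}

\end{document}
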